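# A Phase Transition for Redundancy Elimination in Random Credal Chains and Weakly Coupled Polytrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact propagation in a credal polytree passes polytopes from parents to children and discards every point that is not a vertex. We study how many points survive when the separately specified local sets are random. We consider marginal queries, with fixed numbers of values, parents and points per local set. For independent, identically distributed local sets with a regular density, the outcome is decided by the sign of a Lyapunov exponent. If it is negative, all messages have polynomial size with high probability. If it is positive, their size is exponential in the depth of the network with high probability. This holds for chains, and for polytrees with $k$ parents per non-root node when the local distributions lie within a small constant distance of the uniform one. For a truncated Gaussian family we locate the transition up to a constant factor. We also show that any independent local sets with bounded densities give, with high probability, messages that are at most singly exponential in the depth. The worst case is doubly exponential.

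## 1 INTRODUCTION

A *credal network* attaches sets of probability distributions to the nodes of a directed acyclic graph. Exact propagation in such a network generates very many candidate distributions. It is practical only if *redundancy elimination*, the removal of candidates that are not vertices, discards most of them.

Rocha and Cozman [12] tested this operation and made two observations. It achieves little once messages have about six dimensions. It can be very effective when separately specified sets keep the dimension low, as in their *separable variable elimination*. These observations leave a basic question open: does the cost deteriorate gradually with the dimension, or is there a regime in which the algorithm scales to arbitrarily large networks?

We show that, on random networks, there are two regimes separated by a threshold. The threshold is caused by separate specification itself. When an expectation is maximized, each local set contributes its own maximum, and the maximum of several Gaussian variables fluctuates less than a single one does. This magnifies small differences between objective functions. Products of random matrices have the opposite effect, but that effect weakens as the dimension grows.

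Section 2 defines the random model and Section 3 reviews related work. Section 4 states the threshold theorem, for chains and weakly coupled polytrees, and locates the threshold. Section 5 gives an upper bound that needs neither weak coupling nor identical distributions. Section 6 presents the main tool, a volume-preserving change of variables that relates the optimum of a polytree to a Markov process. The longer proofs are in Appendix A.

## 2 RANDOM CREDAL POLYTREES

Every variable has $V\ge3$ values. A *row* is a node together with a configuration of its parents; a node without parents has one row. The credal set of a row is the convex hull of $m\ge2$ points of the probability simplex. The rows of a node form its *table*.

A *selection* picks one point in each row. All combinations are allowed, because the sets are separately specified. Each selection defines a Bayesian network. The *message* $K(X)$ is the convex hull of the resulting marginals of $X$, that is, the marginal of the strong extension.

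We consider a query $X_q$ in a polytree without evidence, and we keep only $X_q$ and its ancestors. The *depth* of a node is its distance to $X_q$. We write $n$ for the number of nodes, $h$ for the largest depth, and $N$ for the number of vertices of $K(X_q)$.

The parents $U_1,\dots,U_k$ of a node $X$ have disjoint sets of ancestors, so separable variable elimination can be organized as follows.

**Algorithm: Separable variable elimination in a polytree**

- Visit parents before children. At $X$, form all candidates
$$\sum_{u_1,\dots,u_k}p_1(u_1)\cdots p_k(u_k)\,\theta_{u_1\dots u_k},$$
where $p_i$ is a vertex of $K(U_i)$ and $\theta_{u_1\dots u_k}$ is one of the points of the corresponding row.
- Keep the vertices of their convex hull, which is $K(X)$.

For fixed $V,k,m$, the number of arithmetic operations is polynomial in $n$ and in the size of the largest message. In the worst case nothing is discarded.

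**Example 1** Let $V=3$ and let $\mathrm{Bin}(x)$ be the law of the number of heads in two tosses with bias $x$. Take a complete binary polytree whose parentless nodes have the points $\mathrm{Bin}(0)$ and $\mathrm{Bin}(1)$. Every other node is precise. It reads each parent as a pair of tosses in random order. Independently at each of the two positions, it copies the toss of the first parent with probability $a$, and that of the second otherwise. Inputs $\mathrm{Bin}(x)$ and $\mathrm{Bin}(y)$ then give $\mathrm{Bin}(ax+(1-a)y)$.

If $x$ and $y$ each take $M$ equally spaced values in $[0,1]$, the choice $a=1/(M+1)$ gives $M^2$ equally spaced values. The curve $\mathrm{Bin}(x)$ is a parabola, so $N=2^{2^h}$.

Let $H\subset\mathbb R^V$ be the space of vectors with sum zero, let $d=V-1$ be its dimension, and let $P$ be the orthogonal projection onto it. Norms are Euclidean.

**Definition 1** *A probability density $\rho$ on $H^m$ is* regular *if it is bounded, has bounded support, is continuous almost everywhere, and is bounded away from zero near the origin. In a* $(\rho,t)$-random network*, each row independently draws $(\xi_1,\dots,\xi_m)$ from $\rho$ and uses the points $\mathbf 1/V+t\xi_i$. The scale $t>0$ must be* admissible*: these points must lie in the simplex.*

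Points drawn uniformly from the simplex are an example, with $t=1$. We call the network *weakly coupled* when $t$ is small. Note that $t$ scales the local sets and the differences between rows equally, so it does not change their relative size.

A *$k$-polytree* is one in which every node has $k$ parents or none. For $k=1$ it is a chain. For $k=2$ its depth can be anywhere from logarithmic to linear in $n$.

## 3 EXISTING RESULTS

Binary polytrees admit polynomial inference through the 2U algorithm [4]. Inference in general polytrees is NP-hard [2, 12], even with ternary variables and no evidence [7]. There is an approximation scheme when treewidth and cardinalities are bounded [8], and there are heuristics that cap the number of points in a message [1]. Wu and He [15] give sufficient conditions for the convex hulls generated by a fixed set of matrices to have polynomially many vertices. We know of no earlier analysis of message sizes in random credal networks.

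Along a chain, upper expectations obey a backward recursion [3] that has the form of a maxout neural network. Expected numbers of linear regions in neural networks are studied in [5, 14]. Poole et al. [11] describe an order-to-chaos transition in the limit of infinite width, measured by the growth of curves. We also use the growth of curves, but at fixed width.

We borrow three further ideas. A negative Lyapunov exponent, together with a contracting event, synchronizes a random dynamical system [6, 10]. Röglin and Teng [13] count Pareto optima by combining a grid with bounds on multiple near-ties. Moitra and O'Donnell [9] reconstruct an optimal solution from partial information about a random input. These results do not apply directly to polytrees, where the objective is multilinear and each optimal choice depends on the whole network.

## 4 THE PHASE TRANSITION

### 4.1 THE EXPONENT

Every vertex of $K(X_q)$ maximizes $\langle f,p\rangle$ for some unit vector $f\in H$. A selection that attains this maximum is *optimal for $f$*. We follow $f$ from a node to one of its parents, pretending for now that the other parents are uniformly distributed.

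Write a table as $\omega=(\xi_{uwi})$. Here $u$ is the value of the chosen parent, $w\in\mathcal W$ is the configuration of the other parents, and $i\le m$. Let $i(u,w)$ maximize $\langle\xi_{uwi},f\rangle$. Define a linear map of $H$ and a map of its unit sphere by
$$A(\omega,f)\,x=P\Big(\frac1{|\mathcal W|}\sum_w\langle\xi_{u,w,i(u,w)},x\rangle\Big)_{u},\qquad T_\omega(f)=\frac{A(\omega,f)f}{|A(\omega,f)f|}.$$

Given tables $\omega_0,\omega_1,\dots$, put $f_0=f$, $f_{j+1}=T_{\omega_j}(f_j)$ and $B_j=A(\omega_{j-1},f_{j-1})\cdots A(\omega_0,f_0)$. A small displacement of $f$ in a unit direction $v\perp f$ is stretched, after $j$ steps, by the factor
$$D_j(f,v)=\frac{|B_jf\wedge B_jv|}{|B_jf|^2}.$$

**Proposition 1** *For independent tables with $k$ parents drawn from a regular density $\rho$, there is a number $\lambda=\lambda(\rho,k)$ such that $E[\log D_j(f,v)]-j\lambda$ is bounded uniformly in $j$, $f$ and $v$.*

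The next theorem is our main result.

**Theorem 1** *Let $\rho$ be regular and let $\lambda(\rho,k)\ne0$. If $k=1$, let $t$ be any admissible scale. If $k\ge2$, let $t\le t_0$, where $t_0>0$ depends only on $\rho$ and $k$. There are constants $c,C>0$, depending only on $\rho,k,t$, such that every $(\rho,t)$-random $k$-polytree satisfies the following.*

*(a) If $\lambda<0$, then $\Pr(N>x)\le Cn\,x^{-c}$ for all $x\ge1$. For chains the factor $n$ can be omitted.*

*(b) If $\lambda>0$, then $e^{ch}\le N\le e^{C(h+1)}$ with probability at least $1-Ce^{-ch}$.*

Both proofs are in Appendix A.

Part (a) applies to each node and its ancestors. Hence, when $\lambda<0$, separable variable elimination uses polynomially many operations with probability at least $1-1/n$, whatever the depth.

Part (b) applies to every algorithm that lists the vertices of $K(X_q)$. It does not say that a single lower probability is hard to compute; in a chain the backward recursion computes one in linear time.

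### 4.2 LOCATING THE THRESHOLD

Let $v_m$ be the variance of the maximum of $m$ independent standard normal variables. Then $v_2=1-1/\pi$, and $v_m<1$ by the Gaussian Poincaré inequality, which is strict for non-affine functions.

In the *Gaussian family*, $\xi_i=\sqrt{1-\varepsilon^2}\,g_0+\varepsilon g_i$, where $g_0,\dots,g_m$ are independent standard Gaussian vectors in $H$. We condition on $\max_i|\xi_i|\le R$. The parameter $\varepsilon\in(0,1]$ measures the relative imprecision of the local sets.

**Theorem 2** *(a) In the Gaussian family, fix $V,k,m,\varepsilon$ and let $R$ be sufficiently large. Then*
$$\lambda<0\ \text{ if }\ (V-1)\,\varepsilon^2(1-1/m)\le1,\qquad \lambda>0\ \text{ if }\ (V-1)\,\varepsilon^2(1-v_m)\ge2 .$$

*(b) For chains whose points are independent and uniform in the simplex, $\lambda\to-\frac12\log v_m>0$ as $V\to\infty$ with $m$ fixed.*

The proof is in Appendix A. In the Gaussian family the transition therefore occurs when $V$ is of order $1/\varepsilon^2$.

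**Example 2** Take $m=2$ and $\varepsilon=1$ in the Gaussian family, with $R$ large. For any fixed $k$, ternary variables give $\lambda<0$, while variables with eight or more values give $\lambda>0$. This agrees qualitatively with the observations in [12], although those experiments used different networks and messages.

## 5 ARBITRARY BOUNDED DENSITIES

We now let the rows have different distributions and drop the assumption of weak coupling. The model includes small random perturbations of any given network.

For $L\ge0$, call the restriction of a selection to the nodes of depth at most $L$ its *pattern*. Let $N_L$ be the number of patterns of selections that are optimal for some unit $f\in H$. Clearly $N\le N_h$.

**Theorem 3** *Suppose that every node has at most $k$ parents and that the rows are independent. Suppose that the $m$ points of each row have joint density at most $\phi$ relative to independent uniform points of the simplex. Then, for a constant $C=C(V,k,m)$ and all $x\ge1$,*
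$$\Pr(N_L>x)\le(2\phi)^{C(L+1)}\,x^{-1/C}.$$

The proof is in Appendix A.

For fixed $\phi$, polytrees of logarithmic depth thus have messages of polynomial size with high probability, and the behavior of Example 1 disappears. Theorem 1(b) shows that the exponential dependence on depth cannot be removed.

## 6 REMOVING THE COUPLING BETWEEN PARENTS

In a polytree the other parents are not uniformly distributed. Their marginals are chosen by the optimization, which sees all the tables. We now remove this dependence by a change of variables.

Fix a unit $f\in H$ and a path $X_L\to\dots\to X_0=X_q$. Fix all tables except the tables $\omega=(\omega_0,\dots,\omega_{L-1})$ of $X_0,\dots,X_{L-1}$. We assume that all points are strictly positive, which holds almost surely. In the setting of Theorem 3 we take $t=1$.

The *trace* of a selection consists of

- the indices $i_j(u,w)$ chosen at $X_j$, for $j<L$;
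- the joint distribution $q_j$ of the parents of $X_j$ other than $X_{j+1}$, for $j<L$;
- the marginal $p_L$ of $X_L$.

The vector $q_j$ ranges over a finite set $Q_j$ that does not depend on $\omega$. A trace determines the marginals $p_j$ of the $X_j$. It also determines *contexts* $c_0=f$ and $c_{j+1}=A_jc_j$, where
$$A_jx=P\Big(\sum_wq_j(w)\langle\xi^j_{u,w,i_j(u,w)},x\rangle\Big)_u .$$

For almost every $\omega$, all possible $A_j$ are invertible and distinct traces have distinct values $\langle f,p_0\rangle$. Indeed, the weights with which the points of $X_j$ enter $p_j$ determine $p_{j+1}$, $q_j$ and $i_j$. A difference between two traces therefore propagates toward $X_0$ for almost all tables. The same argument shows that distinct selections almost surely have distinct values.

We have $\langle f,p_0\rangle=t^j\langle c_j,p_j\rangle$ plus a term that does not involve $p_j$. So in the optimal trace, $p_j$ maximizes $\langle c_j,\cdot\rangle$ over $K(X_j)$, and $i_j(u,w)$ maximizes $\langle\xi^j_{uwi},c_j\rangle$. Using the optimal trace, define $\tilde\omega=\Phi(\omega)$ by
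$$\tilde\xi^j_{uwi}=\xi^j_{uwi}+\sum_{w'}\Big(q_j(w')-\frac1{|\mathcal W|}\Big)\,\xi^j_{u,w',i_j(u,w')} . \tag{1}$$

**Proposition 2** *For the optimal trace, $A_j=A(\tilde\omega_j,f_j)$, where $f_j=c_j/|c_j|$. Outside a null set, $\Phi$ is injective and preserves Lebesgue measure.*

*Proof.* The shift in (1) does not depend on $w$ or $i$. It therefore preserves the maximizing indices, and averaging the selected points over $w$ gives the first claim.

For a fixed trace, (1) is a linear map $I+S$. The coefficients in the sum add up to zero, so $S^2=0$ and the determinant is one. There are finitely many traces, so it remains to prove injectivity.

Suppose that $\Phi(\omega)=\Phi(\omega')$ and that both optimal traces are unique. Going from $X_0$ to $X_L$, the first claim shows that they have the same indices and contexts. Now go back from $X_L$ to $X_0$. Both traces have the same $p_L$, the unique maximizer of $\langle c_L,\cdot\rangle$. If they have the same $p_{j+1}$, then in both $q_j$ is the unique maximizer over $Q_j$ of
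$$\sum_{u,w}p_{j+1}(u)\,q(w)\,\langle\tilde\xi^j_{u,w,i_j(u,w)},c_j\rangle ,$$
because the shift changes this function of $q$ only by a constant. So they have the same $q_j$. Inverting (1) gives $\omega_j=\omega_j'$, and hence the same $p_j$. QED

The density of $\tilde\omega$ is thus the density of $\omega$ at a single preimage. In a $(\rho,t)$-random $k$-polytree, (1) moves each row by less than $C_0t$, for a constant $C_0$. Put
$$\rho_t(y)=\sup\{\rho(y'):|y'-y|<C_0t\},$$
and let $\mu_t$ be the measure on tables with density $\rho_t$ in each row. Conditionally on all the other tables,
$$E[\psi(\tilde\omega)]\le\int\psi\,d\mu_t^{L}\qquad\text{for every }\psi\ge0. \tag{2}$$

As $t\to0$, $\rho_t$ decreases to $\rho$ almost everywhere, so the total mass $z_t$ of $\mu_t$ decreases to one. For chains $\tilde\omega=\omega$, and we take $\rho_t=\rho$ for all $t$.

## 7 CONCLUSION

For marginal queries with fixed $V$, $k$ and $m$, we have

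- shown that the sign of one exponent separates polynomial messages from messages exponential in the depth, in random chains and weakly coupled $k$-polytrees;
- located the transition, up to a constant factor, in a truncated Gaussian family;
- bounded message sizes by a single exponential in the depth, with high probability, for all independent local sets with bounded densities.

We have not treated evidence, the critical case $\lambda=0$, or the threshold in strongly coupled polytrees. Our polynomial bounds have large exponents, which we have not tried to optimize.

## A PROOFS OF THEOREMS

The letters $c,C$ denote positive constants that may change from line to line. They never depend on the graph, and they depend on $t$ only where we say so. The letter $s$ denotes a sufficiently small positive exponent.

All tables below, including the $\tilde\omega_j$, lie in a fixed bounded set. Define
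$$Z(\omega)=2+C\max\|A^{-1}\|,\qquad M(\omega,f)=\max_{\text{rows},\ i\ne i'}|\langle\xi_i-\xi_{i'},f\rangle|^{-1}.$$
The first maximum is over the matrices of Section 4.1 for all choices of indices. For a suitable $C$, the map $T_\omega$ is $Z$-Lipschitz, $\|A\|\|A^{-1}\|\le Z$, and $1/Z\le D_1\le Z$.

Each $\det A$ is a nonzero polynomial in $\omega$, so $Z^s$ is integrable on bounded sets. So is $M^s$, uniformly in $f$. If unit vectors $f$ and $g$ select different points in some row, then $C\,M(\omega,f)\,|f-g|\ge1$.

We use two geometric facts.

**(F1)** *Within a fixed ball, the points of a convex set at distance at most $\eta$ from its complement have volume at most $C\eta$.*

They lie in the inner boundary layer of a convex subset of the ball, whose surface area is at most that of the ball.

**(F2)** *Let $Q$ be a finite set of diameter at most $\tau$, and let $q(y)$ maximize $\langle y,q\rangle$ over $Q$. For all $y$ in a unit ball, except on a set of volume $C/x$,*
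$$|q-q(y)|^2\le\tau x\,\langle y,q(y)-q\rangle\quad\text{for all }q\in Q.$$

Along a line with coordinate direction $e$, the function $\max_q\langle y,q\rangle$ is convex, and its slope varies by at most $\tau$. Apply the Hardy–Littlewood maximal inequality to its second derivative. Outside a set of length $C/x$, the function at $y+re$ exceeds its tangent at $y$ by at most $\tau xr^2/2$, for all $r$. Hence $r\langle e,q-q(y)\rangle-\tau xr^2/2\le\langle y,q(y)-q\rangle$. Optimize over $r$, sum over $e$, and rescale $x$.

**Proposition 1** Let $(f_j,v_j)$ be the orthonormalization of $(B_jf,B_jv)$. These pairs form a Markov chain, and $D_j$ is the product of the one-step factors along it.

Let $\rho$ be bounded below when all $|\xi_i|\le4r$. Consider the event that, in every row, $|\xi_1|\le r$ and the other points are within $r$ of $-3rf$. On this event index 1 is always selected. So the law of $A(\omega,f)$ dominates a constant multiple of the law of a matrix $A^\circ$ built from independent uniform points of a ball.

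By rotation invariance, the law of $(A^\circ f,A^\circ v)$ does not depend on $(f,v)$. The chain thus satisfies Doeblin's condition and converges to its stationary law at a uniform geometric rate. The function $E[\log D_1(f,v)]$ is bounded, and we take $\lambda$ to be its stationary mean. QED

Write $T^j=T_{\omega_{j-1}}\circ\dots\circ T_{\omega_0}$ and
$$\Lambda_j(f)=\sup_{g\ne f}\frac{|T^jg-T^jf|}{|g-f|},$$
where $g$ ranges over the whole unit sphere.

**Lemma 1** *Let $\lambda\ne0$. There are an integer $\ell$ and constants $s,\kappa\in(0,1)$ such that $\int\Psi^s\,d\mu_t^\ell\le1-s/4$ for all $(f,v)$ and all small $t$ (all $t$ if $k=1$). Here $\Psi=1/D_\ell(f,v)$ if $\lambda>0$, and $\Psi=2\max(\Lambda_\ell(f),\kappa)$ if $\lambda<0$.*

*Proof.* It suffices to obtain $E[\log\Psi]\le-1$ under $\rho$, uniformly in $(f,v)$. Since $|\log\Psi|\le C+\sum_{j<\ell}\log Z(\omega_j)$, a Taylor expansion then gives $E[\Psi^s]\le1-s/2$. Passing to $\mu_t$ changes the integral by at most $C\int\prod_jZ(\omega_j)^s\,d(\mu_t^\ell-\mu_0^\ell)$, where $\mu_0$ is the original law of a table. This tends to zero with $t$.

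For $\lambda>0$, Proposition 1 gives the required bound. Let $\lambda<0$. The same expansion applied to $D_\ell$, repeated over blocks, gives $E[D_j^s]\le Ce^{-cj}$.

*Local contraction.* Let $D_j^*$ be the sum of $D_j(f,v)$ over an orthonormal basis of $f^\perp$. For a small $c_0>0$, the variable
$$S=\sum_{j\ge0}e^{c_0j}D_j^*\,\big(Z(\omega_j)+M(\omega_j,f_j)\big)$$
has $E[S^s]\le C$. For $y\perp f$, write $B_j(f+y)=|B_jf|\,\big((1+a_j)f_j+y_j\big)$ with $y_j\perp f_j$. Then
$$|y_j|\le|y|D_j^*,\qquad|a_{j+1}-a_j|\le Z(\omega_j)\,|y_j| .$$
If $|y|S\le c$, induction shows that $|a_j|\le1/2$ and that $f+y$ always selects the same points as $f$. Hence $|T^jg-T^jf|\le CSe^{-c_0j}|g-f|$ for all $j$, whenever $|g-f|\le c/S$.

*A contracting event.* Let $e_1,\dots,e_d$ be an orthonormal basis of $H$. In a first table, give the rows with $u\le d$ the points $\pm e_u$, and the rows with $u=V$ the point $0$, repeating points as needed. In a second table, let all points of the rows with value $u$ equal $e_1(u)\cdot(1,\dots,1,-d)$. Before normalization, these two tables send $f$ to $\big(\sum_u|\langle e_u,f\rangle|\big)e_1$.

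Scale both tables into the region where $\rho$ is positive. By continuity, for each $r>0$, two consecutive random tables send the whole sphere into a set of diameter at most $r$ with positive probability.

Wait for the first such pair, whose time does not depend on $f$, and then use local contraction. Until that time, distances grow by at most the product of the $Z(\omega_j)$. It follows that for each $\eta>0$ there is $K\ge1$ such that $\Pr(\Lambda_j(f)\le Ke^{-c_0j})\ge1-\eta$ for all $j$ and $f$.

We always have $\log\Lambda_j\le\sum_{i<j}\log Z(\omega_i)$. By Cauchy–Schwarz,
$$E[\max(\log\Lambda_j,-c_0j)]\le\log K-(1-\eta)c_0j+Cj\sqrt\eta .$$
Choose $\eta$ small, then $\ell$ large, and put $\kappa=e^{-c_0\ell}$. QED

**Theorem 1(b)** Take a path of length $L=\ell\lfloor h/\ell\rfloor$. Let $f$ run over a fixed great circle, with unit tangent $v$.

For a fixed trace, $f\mapsto c_L/|c_L|$ maps the circle injectively into a great circle. Where the trace is optimal, the speed of this map is $D_L(f,v)$ computed from $\tilde\omega$, by Proposition 2. Each trace therefore contributes at most $2\pi$ to the integral of this speed. Distinct traces that are uniquely optimal somewhere give distinct vertices. So $N$ is at least the average of $D_L$ over the circle.

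Jensen's inequality, (2) and Lemma 1 give $E[N^{-s}]\le(1-s/4)^{L/\ell}$. Markov's inequality gives the lower bound. The upper bound is Theorem 3, with $\phi$ depending on $t$. QED

**Theorem 1(a)** Call a node *frozen* if all selections that are optimal for some unit vector agree on its table. We show that a node $X_L$ of depth $L$ is frozen except with probability $Ce^{-cL}$.

Fix a unit $f$. We use the notation of Section 6 for the path from $X_L$ and its optimal trace. Steps 1–3 treat $k\ge2$.

*Step 1: stability of the optimal trace.* For $j<L$, let $F$ be the matrix $F(u,w)=\max_i\langle\xi^j_{uwi},f_j\rangle$. For $p\in K(X_{j+1})$ and $q\in Q_j$, write $\Delta p=p-p_{j+1}$ and $\Delta q=q-q_j$. Define
$$\Gamma(p,q)=p_{j+1}^\top Fq_j-p^\top Fq=-\langle A_jf_j,\Delta p\rangle-p_{j+1}^\top F\Delta q-\Delta p^\top F\Delta q. \tag{3}$$
Optimality gives $\Gamma\ge0$. The last two terms are unchanged if $F$ is computed from $\tilde\omega_j$, because $\Delta q$ has sum zero.

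Let $a_j,b_j\ge0$ be the least numbers such that, for all $p$ and $q$,
$$|\Delta p|\,|\Delta q|\le a_j\Gamma(p,q),\qquad|\Delta q|^2\le t\,b_j\Gamma(p_{j+1},q).$$
Put $Y_j=\max\{Z(\tilde\omega_j),M(\tilde\omega_j,f_j),a_j,b_j\}$. We claim that, for every $J\subseteq\{0,\dots,L-1\}$,
$$E\Big[\prod_{j\in J}Y_j^s\Big]\le z_t^L\,C^{|J|}. \tag{4}$$

By Cauchy–Schwarz we may treat $Z,M$ separately from $a_j,b_j$. For $Z$ and $M$, use (2) and integrate the tables in the order $L-1,\dots,0$. This works because $f_j$ depends only on $\tilde\omega_0,\dots,\tilde\omega_{j-1}$.

For $a_j,b_j$, extend the integrand by zero outside the image of $\Phi$. In (2), bound $\mu_t$ by a multiple of Lebesgue measure at the levels in $J$. Consider the transformations
$$\tilde\xi^j_{uwi}\mapsto\tilde\xi^j_{uwi}+\gamma_j(u,w)f_j\quad(j\in J),\qquad\text{where }\sum_w\gamma_j(u,w)=0\text{ for each }u .$$
They change none of the $f_j$, $i_j$ or $A_j$, and they preserve the measure. We may therefore average the integrand over $\gamma=(\gamma_j)$, with each $\gamma_j$ in a unit ball. The averaged integrand still has bounded support, so it suffices to bound it by $C^{|J|}$.

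Fix $\tilde\omega$, and consider only those $\gamma$ that carry it into the image of $\Phi$. By the backward pass in Proposition 2, the $\gamma_l$ with $l>j$ determine $p_{j+1}$ and $K(X_{j+1})$. Together with $\gamma_j$, they determine $a_j$ and $b_j$. We can thus integrate in order of increasing $j$. It is enough to show that, with the deeper data fixed, each of the conditions $a_j>x$ and $b_j>x$ confines $\gamma_j$ to a set of volume $C/x$.

The vector $q_j$ maximizes a linear function over $Q_j$, and $\gamma_j$ shifts that function by $p_{j+1}^\top\gamma_j$. This shift has bounded density among vectors of sum zero, and $Q_j$ has diameter at most $Ct$. So (F2) gives the bound for $b_j$.

For $a_j$, cut the ball into slices on which $p_{j+1}^\top\gamma_j$ is constant. On a slice $q_j$ is fixed, and only the last term of (3) varies. It is affine in $\gamma_j$. Moving in the direction
$$(\Delta p-\langle\Delta p,p_{j+1}\rangle\mathbf 1)\,\Delta q^\top$$
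shows that its gradient within the slice has norm at least $c|\Delta p||\Delta q|$. The set where $\Gamma\ge0$ for all $p,q$ is convex, and $a_j>x$ puts $\gamma_j$ within $C/x$ of its complement. Now (F1) completes the proof of (4).

*Step 2: comparison with another optimum.* Take a selection that is optimal for any unit vector $g$. Denote its normalized contexts by $g_j$ and its other quantities by primes. Put
$$\delta_j=|g_j-f_j|,\quad\alpha_j=|p_j'-p_j|,\quad\beta_j=|q_j'-q_j|,\quad\eta_j=|g_{j+1}-T_{\tilde\omega_j}(g_j)| .$$

We have $\|F'-F\|\le C\delta_j$, and $(p_{j+1}',q_j')$ maximizes $p^\top F'q$. Comparing it with $(p_{j+1},q_j)$ and with $(p_{j+1}',q_j)$ gives
$$\Gamma(p'_{j+1},q_j')\le C\delta_j(\alpha_{j+1}+\beta_j),\qquad\Gamma(p_{j+1},q_j')\le C\beta_j(\delta_j+\alpha_{j+1}).$$
By the definitions of $a_j$ and $b_j$,
$$\min(\alpha_{j+1},\beta_j)\le Ca_j\delta_j,\qquad\beta_j\le Ctb_j(\delta_j+\alpha_{j+1}). \tag{5}$$
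Together these imply $\beta_j\le Y_j^C\delta_j$.

The vector $g_{j+1}$ is the normalization of $PF'q_j'$. By (1), that vector differs from $A(\tilde\omega_j,g_j)g_j$ by at most $C(\beta_j+t\delta_j)$. Here we use that $q_j$ is within $Ct$ of uniform, and that $\langle\xi^j_{u,w,i_j(u,w)},g_j\rangle$ is within $C\delta_j$ of $F'(u,w)$. Therefore
$$\eta_j\le Y_j^C(\beta_j+t\delta_j),\qquad\delta_{j+1}\le Y_j\delta_j+\eta_j\le Y_j^C\delta_j .$$

The selected points at $X_j$ can differ only if $CY_j\delta_j\ge1$. Hence $\alpha_j\le Ct(Y_j\delta_j+\alpha_{j+1}+\beta_j)$.

Assume for now that $\delta_L\ge e^{-L}$. Then all $\delta_j$ are positive, and we can put $r_j=\alpha_j/\delta_j$. With $W_j=Y_j^C$ for a large enough $C$, these estimates and (5) give
$$\delta_{j+1}\le W_j\delta_j,\qquad\max(r_j,\ \eta_j/\delta_j)\le tW_j(1+r_{j+1}). \tag{6}$$

*Step 3: contraction.* Divide the levels into blocks of length $\ell$, leaving fewer than $\ell$ levels at the end. Let $\Psi_b$ be the variable of Lemma 1 for block $b$, computed from $\tilde\omega$ and from the vector $f_j$ that enters the block.

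There are constants $c_1\in(0,1/2)$, $c_2>0$ and $C_1$, independent of $t$, with the following property. For small $t$, except with probability $Ce^{-cL}$,

1. $\prod_b\Psi_b\le e^{-3c_1L}$;
2. $\sum_{j<L}\log W_j\le C_1L$;
3. $\prod_{j\in J}(W_j/\kappa)\le e^{c_1L}$ for every $J$ with $|J|\le c_2L$;
4. $M(\omega_L,f_L)\le e^{c_1L}$, where $\omega_L$ is the table of $X_L$.

Item 1 follows from (2), Lemma 1 and Markov's inequality. Items 2 and 3 follow from (4). For item 3, take $c_2$ small enough for a union bound over $J$, and use $z_t\to1$. Item 4 fails with probability at most $Cz_t^Le^{-c_1L}$, by (2) and integration over $\omega_L$. None of these events involves $g$.

Put $W_L=2e^L/t$, so that $r_L\le tW_L$. Call a level $j<L$ *good* if
$$\prod_{l=j}^i(\sqrt t\,W_l)\le1\quad\text{for all }j\le i\le L .$$
For a good level and $t\le1/4$, iterating (6) gives
$$\eta_j/\delta_j\le\sum_{i=j}^L\prod_{l=j}^i tW_l\le2\sqrt t .$$

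A scan in order of increasing $j$ covers the other levels by disjoint intervals on which the average of $\log W_l$ exceeds $\frac12\log(1/t)$. By item 2, there are at most $CL/\log(1/t)+2$ such levels.

Call a block *good* if all its levels are good and the product of its $W_j$ is at most $t^{-1/4}$. Let $J$ consist of the levels outside good blocks. Using item 2 again, $|J|\le CL/\log(1/t)+C$. This is at most $c_2L$ when $t$ is small and $L$ is large.

Across a good block, $\delta_j$ is multiplied by at most $\Lambda_\ell+2\ell t^{1/4}$, which is at most $\Psi_b$ for small $t$. At a level in $J$ it is multiplied by at most $W_j$. Since $\Psi_b\ge\kappa$,
$$\delta_L\le2\prod_b\Psi_b\prod_{j\in J}(W_j/\kappa)\le2e^{-2c_1L}.$$
The bound $\delta_L\le 2e^{-2c_1L}$ is also true when $\delta_L<e^{-L}$. By item 4, for large $L$ the vectors $g_L$ and $f_L$ select the same points at $X_L$. This holds for all $g$, so $X_L$ is frozen.

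For chains, $\eta_j=0$ and $z_t=1$. The last display then holds for every $t$, with $W_j=Z(\omega_j)$ and with $J$ the incomplete final block.

*Step 4: counting.* If all nodes deeper than $L$ are frozen, then $N\le N_L$. By Theorem 3, with constants that now depend on $t$,
$$\Pr(N>x)\le Cne^{-cL}+C^{L+1}x^{-1/C}.$$
Take $L$ to be a small multiple of $\log x$. In a chain there is one node at each depth, and summing a geometric series removes the factor $n$. QED

**Theorem 2** (a) The density is rotation invariant, so $\lambda=E[\log D_1]$. As $R\to\infty$ this converges to its value without truncation. It suffices to prove the strict inequalities for that value.

Without truncation, $\sqrt{|\mathcal W|}\,Av$ is a standard Gaussian vector in $H$, independent of $Af$. Also $\sqrt{|\mathcal W|}\,Af=PY$, where the $Y_u$ are independent and identically distributed with variance $1-\varepsilon^2(1-v_m)$. Writing $\chi_j$ for the norm of a standard Gaussian vector in $\mathbb R^j$,
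$$\lambda=E[\log\chi_{d-1}]-E[\log|PY|].$$

Suppose that $d\varepsilon^2(1-v_m)\ge2$, so $d>2$. Jensen's inequality gives
$$E[\log|PY|^2]\le\log\big(d-d\varepsilon^2(1-v_m)\big)\le\log(d-2).$$
The digamma function satisfies $\psi(x)>\log(x-1/2)$, so $E[\log\chi_{d-1}^2]=\log2+\psi((d-1)/2)>\log(d-2)$. Hence $\lambda>0$.

The mean of a Gaussian sample is independent of the deviations from that mean. So $Y_u$ is a normal variable of variance $\tau^2=1-\varepsilon^2(1-1/m)$ plus an independent term. Translating a centered standard Gaussian vector stochastically increases its norm, so $E[\log|PY|]\ge\log\tau+E[\log\chi_d]$.

Couple $\chi_{d-1}$ and $\chi_d$ through a common Gaussian vector. Jensen's inequality gives $E[\log(\chi_{d-1}^2/\chi_d^2)]<\log(1-1/d)$. Hence $\lambda<0$ whenever $\tau^2\ge1-1/d$, which is the stated condition.

(b) Scale $\xi$ so that its covariance on $H$ is the identity. For orthonormal $f,v$, consider the pairs $(\langle\xi,f\rangle,\langle\xi,v\rangle)$ at the selected points of the $V$ rows. They are independent and identically distributed. Their density is at most $m$ times that of an isotropic log-concave vector in the plane. So they have bounded density and bounded fourth moments, uniformly in $V,f,v$.

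Let $S$ be their empirical covariance matrix. Then $D_1^2=\det S/S_{11}^2$. Group the rows into triples. By monotonicity and concavity of $\log\det$, the value $\log\det S$ is at least the average of its values on the triples, minus a constant. For a triple, the determinant is a multiple of the squared area of a triangle, and its logarithm is bounded in $L^2$ by the density and moment bounds. With $\det S/\operatorname{tr}S\le S_{11}\le\operatorname{tr}S$, this shows that $\log D_1$ is bounded in $L^2$ and that $S^{-1}$ is bounded in probability.

The largest pair has norm $o(\sqrt V)$ in probability. So after one step, and hence under the stationary law, the largest coordinates of $f$ and $v$ tend to zero in probability.

Represent a uniform point of the simplex by normalized independent exponential variables. For such $f,v$, Lindeberg's theorem shows that $(\langle\xi,f\rangle,\langle\xi,v\rangle)$ converges to a standard Gaussian pair. Thus $S\to\operatorname{diag}(v_m,1)$ in probability, and the $L^2$ bound gives $\lambda\to-\frac12\log v_m$. QED

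**Theorem 3** Here constants depend only on $V,k,m$, and $\Theta$ denotes any quantity of the form $(2\phi)^{C(L+1)}$. There are at most $\Theta$ points at depth at most $L+1$. Let $\pi$ be their smallest coordinate. For $\delta\in(0,1)$, put
$$\gamma=\delta^{1-1/(4d)},\qquad\gamma'=\delta^{1-1/(8d)},\qquad r=8d^2 .$$
The event $G=\{\pi^k\ge\delta^{1/(8d)}\}$ fails with probability at most $\Theta\,\delta^{1/(8dk)}$.

Fix a unit $f$, and give each pattern the value of its best completion. We claim that
$$\Pr\big(G\text{ holds and at least }2^r\text{ patterns are within }\delta\text{ of the optimum}\big)\le\Theta\,\delta^{d-3/4}. \tag{7}$$

*Contexts are rarely small.* Consider a node of depth $j\le L$ and its context $c_j$ under the optimal selection. By Proposition 2, $\tilde\omega$ has density at most $\Theta$, and each of its tables lies in a bounded set.

For a unit $g$ and fixed indices, the map from a table to $Ag$ sends Lebesgue measure on that set to a bounded density on $H$. Summing over the indices gives $\int|A(\omega,g)g|^{-(d-1/2)}\,d\omega\le C$. Integrating one table at a time gives $E[|c_j|^{-(d-1/2)}]\le\Theta$. Hence
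$$\Pr(|c_j|<\gamma)\le\Theta\gamma^{d-1/2}\le\Theta\,\delta^{d-3/4}.$$

The same bound holds after deleting a fixed collection of points, provided that no row becomes empty. Each of the best $2^r$ patterns, with its best completion, becomes optimal after fewer than $2^r$ deletions: for each better pattern, delete a point that it uses and the given pattern does not. There are at most $\Theta$ such collections of points. So, except with probability $\Theta\,\delta^{d-3/4}$, these $2^r$ selections have contexts of norm at least $\gamma$ at all nodes of depth at most $L$.

The gradient of the value of a selection with respect to a point that it uses is the context of that node times the probability of the parent configuration. On $G$, these gradients have norm at least $\gamma\pi^k\ge\gamma'$.

*Many near-ties are unlikely.* In any family of two or more patterns, some point is used by at least one and at most half of them. Applying this repeatedly gives points $\zeta_r,\dots,\zeta_1$ and selections $\sigma_r,\dots,\sigma_0$ among our $2^r$. The selection $\sigma_j$ avoids $\zeta_{j+1},\dots,\zeta_r$, and it uses $\zeta_j$ if $j\ge1$.

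Fix the positions of these points, in at most $\Theta$ ways. At the cost of a factor $\phi^r$, assume that their rows consist of independent uniform points. Let $O_j$ be the best value among selections that avoid $\zeta_{j+1},\dots,\zeta_r$. If all $2^r$ patterns are within $\delta$ of the optimum, then for each $j\ge1$ the following event $E_j$ holds:

> $O_j\le O_0+\delta$, and some selection avoiding $\zeta_{j+1},\dots,\zeta_r$ has value at least $O_0-\delta$ and gradient in $\zeta_j$ of norm at least $\gamma'$.

This event does not depend on $\zeta_{j+1},\dots,\zeta_r$. With the other points fixed, the condition $O_j\le O_0+\delta$ defines a convex set of positions for $\zeta_j$. The event $E_j$ puts $\zeta_j$ in that set, within $2\delta/\gamma'$ of its complement. By (F1), integrating $\zeta_r,\dots,\zeta_1$ in turn,
$$\Pr(E_1\cap\dots\cap E_r)\le(C\delta/\gamma')^r\le C\delta^d .$$
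This proves (7).

*All directions.* Take a $\delta/2$-net of the unit sphere of $H$ with at most $C\delta^{-(d-1)}$ elements. A selection that is optimal for some unit vector is within $\delta$ of the optimum for the nearest element of the net. By (7) and a union bound,
$$\Pr\big(N_L>C\,2^r\delta^{-(d-1)}\big)\le\Theta\,\delta^{1/4}+\Theta\,\delta^{1/(8dk)}.$$
Solving for $\delta$ in terms of $x$ gives the theorem. QED
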